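# DATA-DRIVEN FEATURE SAMPLING FOR ENSEMBLE SUBSET REGRESSION: AN ORACLE INEQUALITY AND A TWO-THIRDS LAW

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ensemble subset regression averages ridge fits on randomly sampled features. We determine, up to logarithmic factors, how well the best sampling probabilities can be imitated using the data, with no condition on the design. The main result is an oracle inequality in which the number of selected variables is replaced by the ensemble variance tr(H²), where H is the averaged hat matrix. This improves the classical sparsity oracle inequality, in some designs by a power of the sample size n. At bounded signal-to-noise ratio, if the best sampling probabilities and ridge penalties give normalized risk θ, then a data-driven ensemble attains θ^{2/3}, and no estimator does better in the worst case. If the oracle may use any distribution on subsets, the exponent is 1/2. The price of adaptation, which is logarithmic for orthogonal designs, can therefore be n^{1/3} and n^{1/2}, respectively.

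*Key words and phrases:* Feature sampling, metric entropy, minimax risk, model averaging, non-sparsity, oracle inequality, ridge regression.

## 1. Introduction

When many correlated features carry the same signal, it can be better to average over them than to choose among them. The ensemble subset regression (ENSURE) of Zhu, Liang and Ruppert (2023) does this by averaging ridge fits on uniformly sampled subsets. Those authors note that unequal probabilities can also be used, and ask for an efficient way to choose them from the data. We study the statistical content of that question. How close can a data-driven method come to an oracle that knows the regression function and picks the best probabilities?

For an oracle that picks one least squares model, the answer is classical. For every $n\times p$ design, there is an estimator of the mean vector $\mu$ with

$$
\mathrm E\|\hat\mu-\mu\|^2\le C\min_S\big\{\|(I-P_S)\mu\|^2+\sigma^2L(|S|+1)\big\},\tag{1.1}
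$$

where $P_S$ projects onto the features in $S$ and $L=1+\log(n+p)$ (Foster and George (1994); Birgé and Massart (2001); Rigollet and Tsybakov (2011)). For orthogonal designs, a logarithmic factor also suffices to imitate the best coordinatewise shrinkage (Donoho and Johnstone (1994)) and the best average of all subset regressions (Peng (2025)).

Under correlation, (1.1) misses the benefit of an ensemble. Let $H=\mathrm EP_S$ for a random subset $S$. One fit has variance $\sigma^2\operatorname{tr}H$ on average, while the ensemble has variance $\sigma^2\operatorname{tr}H^2$. The latter can stay bounded when the subsets have $\sqrt n$ features.

We prove that a single estimator competes with all choices of sampling probabilities and ridge penalties while paying only for $\operatorname{tr}H^2$. Together with matching lower bounds, this gives the following picture. Here $\|\mu\|^2\le n\sigma^2$, risks are divided by $n\sigma^2$, the oracle has risk $\theta$, and logarithms are omitted.

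| The oracle chooses | Best attainable worst-case risk |
|---|---|
| one least squares model | $\theta$ (classical) |
| sampling probabilities and ridge penalties | $\theta^{2/3}$ |
| any distribution on subsets | $\theta^{1/2}$ |

The second line also settles the order of the price of adaptation for ridge regression with a separate penalty on each feature. The third does so for all-subset model averaging on general designs.

Our problem is related to the selection and aggregation of linear smoothers (Arlot and Bach (2009); Dalalyan and Salmon (2012); Bellec (2018)). Those bounds charge the logarithm of the number of candidates, or a prior analogue of it. For ridge fits on unknown sets of $k$ features, the charge is of order $k\log(ep/k)$, however small the variance. Cui and Yang (2026) study how a few candidate models can approximate the averaging oracle. Adaptive feature sampling algorithms are given by Yao and Allen (2020), Tian and Feng (2021) and Cheng and Zheng (2026), with different guarantees. LeJeune, Javadi and Baraniuk (2020) and Patil and LeJeune (2024) relate non-adaptive ensembles to ridge regression under random matrix assumptions. We know of no earlier bound for arbitrary designs in which the cost of searching over features is governed by $\operatorname{tr}H^2$.

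The proof builds on Maurey's sampling method (Pisier (1981)). We use the sample to identify the target, although it is too small to approximate it. The device of fixing one sample that answers every query is borrowed from Babai and Kimmel (1997), and the resulting lists resemble the graph containers of Kleitman and Winston (1982).

Section 2 describes the sampling schemes and the estimator. Section 3 gives the oracle inequality, and Section 4 turns the estimator into an ensemble with learned probabilities. Section 5 gives the minimax rates, and Section 6 concludes. Proofs are in the Appendices.

**Notation.** The columns of $X\in\mathbb R^{n\times p}$ are $x_1,\dots,x_p$, and $\operatorname{col}(X)$ is their span. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\preceq$ is the semidefinite order. The projection onto the orthogonal complement of $U$ is $P_U^\perp$. The letters $c,C$ denote positive universal constants, which may change from line to line.

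## 2. Subset Regression Using Unequal Sampling

### 2.1. Problem setting

We observe

$$
y=\mu+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),
$$

with $\sigma$ known. The design $X$ is fixed and arbitrary. The linear model corresponds to $\mu=X\beta$, but our upper bounds hold for every $\mu\in\mathbb R^n$. The excess risk of $\hat\mu$ is $\mathrm E\|\hat\mu-\mu\|^2$.

For $w\in[0,\infty)^p$, put

$$
K(w)=\sum_jw_jx_jx_j^\top,\qquad H(w)=K(w)\{I+K(w)\}^{-1}.
$$

The ridge fit on a subset $S$, with penalty $\sum_{j\in S}\lambda_j\beta_j^2$, is $H(w)y$ with $w_j=1\{j\in S\}/\lambda_j$.

### 2.2. Feature sampling

A *scheme* consists of penalties $\lambda_1,\dots,\lambda_p>0$ and one of the following rules for drawing $S$.

- *Poisson sampling.* Features are included independently, with probabilities $\pi_j\in[0,1]$.
- *Successive sampling.* A fixed number $p_s\ge1$ of features is drawn without replacement. Each draw has probabilities proportional to given numbers $a_j\ge0$, at least $p_s$ of which are positive.

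Successive sampling covers the uniform and unequal versions of ENSURE with given penalties. Poisson sampling with $\pi_j\in\{0,1\}$ covers every weighted ridge regression on every subset.

Let $\mathcal U$ be the set of matrices $H=\mathrm EH(w)$ arising from schemes. The average of $T$ independent fits tends to $Hy$ as $T\to\infty$. This limit has risk

$$
R(H)=\|(I-H)\mu\|^2+\sigma^2\operatorname{tr}H^2,
$$

and by Jensen's inequality no finite $T$ does better. Least squares fits are limits as $\lambda_j\to0$, so allowing them changes none of the infima below.

Let $\mathcal A$ be the convex hull of all the projections $P_S$. Every $H(w)$ belongs to $\mathcal A$ (Leamer and Chamberlain (1976); Dereziński, Khanna and Mahoney (2020)), so $\mathcal U\subset\mathcal A$.

For an integer $t\ge1$, define

$$
B_t(H)=\|(I-H)\mu\|^2+t^{-1}\mu^\top(H-H^2)\mu .
$$

For least squares fits, this is the expected squared bias of an ensemble of $t$ subsets. In particular, $B_1(H)=\mu^\top(I-H)\mu$.

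### 2.3. Prediction on a short list of subspaces

Our first result says that all signals that are well fitted by some low-variance scheme lie near a short list of low-dimensional subspaces.

**Theorem 1.** *For every $X$ and every integer $1\le m\le n$, there is a list $\mathcal V_m$ of at most $\exp(CmL^4)$ subspaces of $\operatorname{col}(X)$, each of dimension at most $CmL^3$, with the following property. If $H\in\mathcal U$ and an integer $t\ge1$ satisfy $t^2(\operatorname{tr}H^2+1)\le m$, then*

$$
\min_{V\in\mathcal V_m}\|P_V^\perp\mu\|^2\le CL\,B_t(H)\qquad\text{for every }\mu\in\mathbb R^n .
$$

*We may take $\mathcal V_n=\{\operatorname{col}(X)\}$.*

Neither the subset size nor the conditioning of $X$ enters the bounds. For $0\le k\le n$, let $\mathcal S_k$ be the list of spans of at most $k$ columns.

**Algorithm 1.** Pilot Regression.

- **Listing:** From $X$ alone, form the $2n+1$ lists $\mathcal V_1,\dots,\mathcal V_n,\mathcal S_0,\dots,\mathcal S_n$.
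- **Selection:** Choose a list $\mathcal F$ and $V\in\mathcal F$ to minimize
$$\|P_V^\perp y\|^2+4\sigma^2\big[\dim V+2\log\{(2n+1)|\mathcal F|\}\big].$$
- **Prediction:** Return the projection $\hat\mu$ of $y$ onto the selected subspace.

**Remark 1.** The lists are exponentially long, and their construction is not efficient. Like (1.1), our results describe what is statistically attainable. We make no claim of polynomial running time.

## 3. An Oracle Bound on Excess Risk

The following is our main result.

**Theorem 2.** *For every $X$ and $\mu$, the output of Algorithm 1 satisfies (1.1) and*

$$
\mathrm E\|\hat\mu-\mu\|^2\le C\inf_{H\in\mathcal U}\ \inf_{t\in\{1,2,\dots\}}\big\{L\,B_t(H)+\sigma^2L^4t^2(\operatorname{tr}H^2+1)\big\}.\tag{3.1}
$$

*Consequently, with $R_*=\sigma^2+\inf_{H\in\mathcal U}R(H)$,*

$$
\mathrm E\|\hat\mu-\mu\|^2\le C\big\{L^2(\|\mu\|R_*)^{2/3}+L^4R_*\big\}.\tag{3.2}
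$$

To interpret (3.1), consider least squares fits. A single sampled subset has risk $\mu^\top(I-H)\mu+\sigma^2\operatorname{tr}H$, and the infinite ensemble has risk $\mu^\top(I-H)^2\mu+\sigma^2\operatorname{tr}H^2$. The two reductions are the two terms in Theorem 3 of Zhu, Liang and Ruppert (2023).

Inequality (1.1) only matches the single-subset risk. Taking $t=1$ in (3.1) shows that, up to logarithms, the whole variance reduction survives when the scheme has to be learned. Larger $t$ buys part of the bias reduction, at the cost of a factor $t^2$ on the variance. Section 5 shows that the resulting exponent $2/3$ is optimal.

Theorem 2 also gives a bound that does not mention sampling.

**Corollary 1.** *Let $\beta$ be supported on a set $S$, and let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of $X_SX_S^\top$. For every integer $d\ge0$,*

$$
\mathrm E\|\hat\mu-\mu\|^2\le C\Big\{L\|\mu-X\beta\|^2+\sigma^2L^4(d+1)+L^2\sigma^{2/3}\|\beta\|^{4/3}\Big(\sum_{i>d}\kappa_i^2\Big)^{1/3}\Big\}.
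$$

The estimator knows neither $S$ nor $d$. There is no charge for $|S|$, and the features outside $S$ are arbitrary. Prediction can thus be accurate even when the relevant features are far too numerous to identify.

**Remark 2.** Let $e_0,\dots,e_{n-1}$ be orthonormal, and let $x_j=\sqrt n(e_0+e_j)$, $1\le j<n$, be noisy proxies for one factor. Let $\mu$ be $\sigma$ times their mean. Any $k$ of these features leave a squared residual of at least $\sigma^2\{n/(k+1)-1\}$. The right side of (1.1) for this design is therefore at least of order $\sigma^2\sqrt n$. Corollary 1 with $d=1$ gives $\sigma^2n^{1/3}$, up to logarithms. This guarantee persists when the proxies are hidden among polynomially many adversarial features.

## 4. Subset-Ensemble Prediction with Learned Probabilities

We now use the pilot to choose a scheme. The first step is the sample cloning device of Nemirovski (2000).

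**Algorithm 2.** Data-Driven Ensemble Subset Regression.

- **Clone:** Draw $g\sim N(0,\sigma^2I_n)$ and put $y^\pm=y\pm g$.
- **Pilot:** Apply Algorithm 1 to $y^+$, with noise variance $2\sigma^2$, to obtain $\tilde\mu$.
- **Choose a scheme:** Minimize $\|(I-H)\tilde\mu\|^2+\sigma^2\operatorname{tr}H^2$, to within $\sigma^2$, over a countable dense subset of $\mathcal U$.
- **Combine:** Draw $T$ independent subsets from the chosen scheme, fit each to $y^-$, and return the average $\hat\mu^{\rm ens}$.

**Theorem 3.** *For every $X$ and $\mu$, the estimator $\hat\mu^{\rm ens}$ satisfies (3.1) and (3.2) with $C(\|\mu\|^2+n\sigma^2)/T^2$ added to the right sides.*

When $\|\mu\|^2\le n\sigma^2$, the added term is absorbed by the bound once $T\ge\sqrt n$.

## 5. The Price of Learning the Sampling Scheme

For $\mathcal H\in\{\mathcal U,\mathcal A\}$, let $\Theta_{\mathcal H}(X,\theta)$ be the set of $\mu\in\operatorname{col}(X)$ with

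$$
\|\mu\|^2\le n\sigma^2\qquad\text{and}\qquad\inf_{H\in\mathcal H}R(H)\le\theta n\sigma^2 .
$$

Define

$$
\Psi_{\mathcal H}(\theta)=\sup_{X\in\mathbb R^{n\times p}}\ \inf_{\hat\mu}\ \sup_{\mu\in\Theta_{\mathcal H}(X,\theta)}\frac{\mathrm E\|\hat\mu-\mu\|^2}{n\sigma^2},
$$

where the infimum is over all estimators.

**Theorem 4.** *If $p\ge2n$ and $4/n\le\theta\le1$, then*

$$
c\,\theta^{2/3}\le\Psi_{\mathcal U}(\theta)\le CL^4\theta^{2/3},\qquad c\,\theta^{1/2}\le\Psi_{\mathcal A}(\theta)\le CL\,\theta^{1/2}.
$$

*Algorithm 1 attains both upper bounds without knowing $\theta$. The first lower bound holds even if the oracle may only fit one ordinary ridge regression on one subset.*

When $\theta$ is of order $1/n$, the oracle has risk of order $\sigma^2$. Every estimator can then be forced to have risk of order $\sigma^2n^{1/3}$ for the class $\mathcal U$, and $\sigma^2n^{1/2}$ for the class $\mathcal A$.

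**Remark 3.** The second lower bound shows that Theorems 1 and 2 are false with $\mathcal A$ in place of $\mathcal U$. They depend on the near independence of the inclusions in a scheme, and not only on averaging.

## 6. Conclusion

We have found the worst-case price of learning feature sampling probabilities, up to logarithmic factors. The upper bound comes from an oracle inequality, valid for every design, that measures complexity by the variance of the ensemble.

Three questions remain. First, the powers of $L$ are unlikely to be sharp. Second, our pilot is computationally intractable, and it would be useful to know on which designs (3.1) can be attained in polynomial time. Third, we treat in-sample risk with known Gaussian noise, and an oracle whose penalties do not vary with the sampled subset. The corresponding rates for out-of-sample prediction are not addressed here.

## Appendices

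## A. Proof of Theorem 1

We first treat deterministic weights, and then reduce a sampling scheme to that case.

### A.1. Preliminaries

We use four known facts.

**(F1)** Let $Y_i$ be independent positive semidefinite $d\times d$ matrices with $\|Y_i\|\le\alpha$ and $\|\sum\mathrm EY_i\|\le1$. Then
$$\Pr\Big\{\Big\|\sum(Y_i-\mathrm EY_i)\Big\|>1/4\Big\}\le2d\,e^{-1/(40\alpha)}.$$
This is the matrix Bernstein inequality (Tropp (2012)) with variance bound $\alpha$.

**(F2)** For a matrix $M$ with $D$ columns and $\alpha>0$, there is a diagonal matrix $W$ with diagonal entries in $[0,1]$, at most $D/\alpha$ of them different from one, such that every row leverage score of $WM$ is at most $\alpha$ (Cohen et al. (2015), Lemma 1).

**(F3)** If $ZZ^\top$ has eigenvalues $\kappa_1\ge\kappa_2\ge\cdots$, then some span $U$ of at most $m$ columns of $Z$ satisfies $\|P_U^\perp Z\|_F^2\le(m+1)\sum_{i>m}\kappa_i$ (Deshpande et al. (2006)).

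**(F4)** Suppose each of at most $p$ statistics lies in its own prescribed interval with probability at least $3/4$. Repeat the experiment independently $\ell=2\lceil4L\rceil+1$ times. With positive probability, all the medians lie in their intervals. Indeed, Hoeffding's inequality bounds the failure probability by $pe^{-\ell/8}<1$.

We also use the ridge identity

$$
\mu^\top\{I+K(w)\}^{-1}\mu=\min_\beta\Big\{\|\mu-X\beta\|^2+\sum_j\beta_j^2/w_j\Big\},\tag{A.1}
$$

where $\beta_j=0$ when $w_j=0$. At the minimizer, $X\beta=H(w)\mu$ and the penalty equals $\mu^\top\{H(w)-H(w)^2\}\mu$.

For $K\succeq0$ with eigenvalues $\kappa_i$, put $\psi(K)=\sum_i\min(\kappa_i,1)^2$. For $t\ge1$ and any subspace $U$,

$$
\psi(tK(w))\le4t^2\operatorname{tr}H(w)^2,\qquad\psi(P_U^\perp KP_U^\perp)\le\psi(K).\tag{A.2}
$$

The first inequality holds eigenvalue by eigenvalue, and the second follows from interlacing.

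### A.2. Three lemmas on weighted ridge regression

In the first two proofs we delete zero columns and rescale $w$ and $\beta$ so that $\|x_j\|=1$. Then $w_j\le\|K(w)\|$, and $\|K(\rho)\|_F\le1$ for every probability vector $\rho$.

**Lemma A.1.** *For an integer $m\ge1$, the set*

$$
\mathcal D=\Big\{X\beta:\ \sum_j\beta_j^2/w_j\le1\text{ for some }w\text{ with }\|K(w)\|_F^2\le m\Big\}
$$

*can be covered by $\exp\{CmL(L+\log m)\}$ balls of radius $4$ centered in $\mathcal D$.*

*Proof.* Fix $u=X\beta\in\mathcal D$, with weights $w$ and $K=K(w)$. Choose a probability vector $\rho$ with $\rho_j\ge\beta_j^2/(2w_j)$ and $\rho_j\ge1/(2p)$. Draw $j\sim\rho$, and round $\beta_j/\rho_j$ randomly and without bias to an adjacent integer $z$. Then $|z|\le2pm+1$.

For each $i$, the variable $z\,x_i^\top x_j$ has mean $x_i^\top u$. Its second moment is at most $x_i^\top\tilde Kx_i$, where $\tilde K=2K+K(\rho)$ and $\|\tilde K\|_F\le3\sqrt m$.

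Take $\ell$ batches of $m$ draws, and let $M_i$ be the median of the batch means. By Chebyshev's inequality and (F4), some outcome satisfies

$$
(M_i-x_i^\top u)^2\le4x_i^\top\tilde Kx_i/m\qquad\text{for all }i.
$$

Fix such an outcome, and call its list of $m\ell$ pairs $(j,z)$ the *record* of $u$. The record determines all the $M_i$. There are at most $\exp\{CmL(L+\log m)\}$ possible records.

Suppose $u$ and $u'$ have the same record. Then $\{x_i^\top(u-u')\}^2\le8x_i^\top(\tilde K+\tilde K')x_i/m$ for all $i$. By the Cauchy–Schwarz inequality,

$$
\{u^\top(u-u')\}^2\le\sum_iw_i\{x_i^\top(u-u')\}^2\le\frac8m\operatorname{tr}\{K(\tilde K+\tilde K')\}\le48 .
$$

The same holds with $u$ and $u'$ exchanged, so $\|u-u'\|^2\le2\sqrt{48}<16$. Choose one center for each record that occurs. ∎

**Lemma A.2.** *Let $m\ge1$ be an integer and $F\ge1000\sqrt m$. There is a list of at most $\exp\{CmL(L+\log F)\}$ subspaces of $\operatorname{col}(X)$, each of dimension at most $m$, with the following property. If $K=K(w)$ has $\psi(K)\le m$ and $\|K\|_F\le F$, then some $U$ in the list satisfies*

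$$
\|P_U^\perp KP_U^\perp\|_F^2\le(1-200^{-2})F^2 .
$$

*Proof.* The zero subspace serves when $\|K\|_F\le F/2$, so assume $\|K\|_F>F/2$. Write $K=K_++K_-$, where $K_+$ is the spectral part with eigenvalues above one. Then $\operatorname{rank}K_+\le m$ and $\|K_-\|_F^2\le m$.

Let $Z=X\operatorname{diag}(\sqrt w)$, and let $\Pi$ project onto the right singular vectors of $Z$ with singular values above one. Since $\operatorname{tr}\Pi\le m$, there is a probability vector $\rho$ with $\rho_j\ge\Pi_{jj}/(2m)$ and $\rho_j\ge1/(2p)$. Put $z_j=\lceil w_j/\rho_j\rceil\le2pF+1$.

Fix $i$ and put $f=Z^\top x_i$, so that $\|f\|^2=x_i^\top Kx_i$ and $\|\Pi f\|^2=x_i^\top K_+x_i$. For $j\sim\rho$, define

$$
Y=f_j^2/\rho_j,\qquad\tilde Y=z_j(x_i^\top x_j)^2 .
$$

Then $Y\le\tilde Y$ and $\mathrm E\tilde Y\le x_i^\top\{K+K(\rho)\}x_i$.

Choose $\tau\ge0$ with $\Pr(Y>\tau)\le1/(64m)\le\Pr(Y\ge\tau)$, and put $\zeta=\mathrm E\min(Y,\tau)$. On the set $G=\{j:f_j^2/\rho_j>\tau\}$ we have $\sum_{j\in G}\Pi_{jj}\le1/32$. Hence the restriction $f_G$ satisfies $\|\Pi f_G\|^2\le\|f\|^2/32$. Also $\|f_{G^c}\|^2\le\zeta$. It follows that

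$$
x_i^\top K_+x_i\le2\zeta+x_i^\top Kx_i/16 .
$$

Since $\zeta\ge\tau/(64m)$, the variance of $\min(Y,\tau)$ is at most $\tau\zeta\le64m\zeta^2$. Consider the mean of $\tilde Y$ over $2048m$ draws. It is below $\zeta/2$ with probability at most $1/8$, by Chebyshev's inequality for $\min(Y,\tau)$. It is above $8\mathrm E\tilde Y$ with probability at most $1/8$, by Markov's inequality.

By (F4), some record of $2048m\ell$ pairs $(j,z_j)$ has medians $M_i$ that satisfy

$$
x_i^\top K_+x_i-x_i^\top Kx_i/16\le4M_i\le32\,x_i^\top\{K+K(\rho)\}x_i\qquad\text{for all }i.\tag{A.3}
$$

Assign one such record to each $K$. For each record that occurs, choose one kernel $K'$ with that record, and put $U=\operatorname{col}(K'_+)$ in the list. The list has the stated length.

Let $K$ have the same record as $K'$, and let $P$ project onto $U$. Combine the left inequality of (A.3) for $K$ with the right inequality for $K'$. Multiplying by $w_i$ and summing gives

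$$
\tfrac{15}{64}F^2-m\le\|K_+\|_F^2-\tfrac1{16}\|K\|_F^2\le32\operatorname{tr}[K\{K'_++K'_-+K(\rho')\}]\le32F\big(\|PKP\|_F+\sqrt m+1\big).
$$

As $F\ge1000\sqrt m$, we get $\|PKP\|_F\ge F/200$. Finally, $\|P_U^\perp KP_U^\perp\|_F^2\le\|K\|_F^2-\|PKP\|_F^2$. ∎

**Lemma A.3.** *For an integer $1\le m\le n$, there is a list $\mathcal W_m$ of at most $\exp(CmL^3)$ subspaces of $\operatorname{col}(X)$, each of dimension at most $CmL$, such that for all $\mu$ and all $K=K(w)$ with $\psi(K)\le m$,*

$$
\min_{V\in\mathcal W_m}\|P_V^\perp\mu\|^2\le25\,\mu^\top(I+K)^{-1}\mu .
$$

*Proof.* The eigenvalues of $K$ after the $m$th are at most one. By (F3), some span $U$ of at most $m$ features has $\|P_U^\perp KP_U^\perp\|_F\le(m+1)n\le2n^2$. There are at most $(p+1)^m$ such spans.

The matrix $P_U^\perp KP_U^\perp$ is the kernel with the same weights $w$ for the design $P_U^\perp X$, and its $\psi$-value is at most $m$ by (A.2). Apply Lemma A.2 to this design with $F=2n^2$, and add the resulting subspace to $U$. Multiply $F^2$ by $1-200^{-2}$ and repeat. We perform these steps only while $F\ge1000\sqrt m$.

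There are at most $CL$ steps. At each step the list of options depends only on $X$ and the earlier choices, and has length at most $\exp(CmL^2)$. The final $U$ therefore belongs to a fixed list of length at most $\exp(CmL^3)$. It has dimension at most $CmL$ and satisfies $\|P_U^\perp KP_U^\perp\|_F^2\le10^6m$.

Put $b=\mu^\top(I+K)^{-1}\mu$, which we may assume positive. By (A.1), some $\beta$ has $\|\mu-X\beta\|^2\le b$ and $\sum_j\beta_j^2/w_j\le b$. Apply Lemma A.1 to $P_U^\perp X$ with parameter $10^6m$. The vector $P_U^\perp X\beta/\sqrt b$ is within distance $4$ of one of at most $\exp(CmL^2)$ centers $u$. Then $V=U+\operatorname{span}(u)$ is within distance $5\sqrt b$ of $\mu$. ∎

### A.3. Three lemmas on sampling

**Lemma A.4.** *For every scheme with mean hat matrix $H$, there is a Poisson scheme whose mean hat matrix $H'$ satisfies $\|H'\|_F\le\|H\|_F+1$, and whose independent draws $w^1,w^2,\dots$ satisfy, for all $\mu$ and all integers $t\ge1$,*

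$$
\Pr\Big[\mu^\top\Big\{I+\sum_{b=1}^{64t}K(w^b)\Big\}^{-1}\mu\le8B_t(H)\Big]\ge\frac34 .
$$

*Proof.* Let $\tilde w^1,\dots,\tilde w^t$ be independent draws from the given scheme, and put $H_b=H(\tilde w^b)$. Apply (A.1) to $t$ copies of $X$. On copy $b$, use $1/t$ times the ridge coefficients for $\tilde w^b$. This gives

$$
\mu^\top\Big\{I+\sum_{b=1}^tK(\tilde w^b)\Big\}^{-1}\mu\le\Big\|\mu-\frac1t\sum_bH_b\mu\Big\|^2+\frac1{t^2}\sum_b\mu^\top(H_b-H_b^2)\mu .
$$

The right side has expectation exactly $B_t(H)$. The left side is therefore at most $8B_t(H)$ with probability at least $7/8$. For a Poisson scheme, take $H'=H$; further draws only decrease the left side.

For successive sampling, let feature $j$ arrive at the times of a Poisson process of rate $a_j$, independently across features. The first $p_s$ distinct features form the sample $S$. Let $S(u)$ be the set seen by time $u$. Its size has mean $h(u)=\sum_j(1-e^{-a_ju})$ and variance $h(2u)-h(u)$. Choose $u$ with $h(2u)=p_s-1/2$. Our Poisson scheme is $S(u)$, with the same penalties.

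The sets $S$ and $S(u)$ are nested. Adding one feature increases a hat matrix by a positive semidefinite matrix of trace at most one. Hence $H'\preceq H+\Gamma$ for some $\Gamma\succeq0$ with

$$
\operatorname{tr}\Gamma\le\mathrm E(|S(u)|-p_s)_+\le\frac{h(2u)-h(u)}{4\{p_s-h(u)\}}\le\frac14 .
$$

Here we used $(z-a)_+\le z^2/(4a)$ for $a>0$. This proves the bound on $\|H'\|_F$.

Next put $v=h(4u)-h(2u)$. The size of $S(4u)$ has mean $p_s-1/2+v$, and variance at most $2v$ because $h$ is concave. Cantelli's inequality gives

$$
\Pr\{|S(4u)|\le p_s-1\}\le\frac{2v}{2v+(v+1/2)^2}\le\frac12 .
$$

Divide time into windows of length $u$, which give independent Poisson samples $w^1,w^2,\dots$. Generate successive samples in turn, starting each at the first window boundary after the previous one is complete. These samples are independent, and each uses at most eight windows on average. With probability at least $7/8$, the first $t$ of them use at most $64t$ windows. In that case $\sum_{b\le t}\tilde w^b\le\sum_{b\le64t}w^b$ coordinatewise. A union bound completes the proof. ∎

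Now fix a Poisson scheme $(\pi,\lambda)$ with mean hat matrix $H'$, and put $\Lambda=200L$. Brouwer's theorem on the box $\prod_j[0,\pi_j/(\Lambda\lambda_j)]$ gives weights $w^0$ such that

$$
w_j^0=\frac{\pi_j}{\Lambda d_j},\qquad d_j=\lambda_j+x_j^\top Qx_j,\qquad Q=(I+K_0)^{-1},\qquad K_0=K(w^0).\tag{A.4}
$$

Write $H_0=I-Q$ and $r=\operatorname{tr}H_0^2+1$.

**Lemma A.5.** *We have $\|H_0\|_F\le2\|H'\|_F+2$.*

*Proof.* Let $\delta_j$ be the inclusion indicators, and put $A=\sum_j\delta_jx_jx_j^\top/(\Lambda d_j)$. Then $A\preceq K(w)$ and $\mathrm EA=K_0$. The summands of $Q^{1/2}AQ^{1/2}$ have norm at most $1/\Lambda$, and their means sum to $H_0$. Thus $\Delta=Q^{1/2}(A-K_0)Q^{1/2}$ satisfies

$$
\mathrm E\Delta=0,\qquad\mathrm E\Delta^2\preceq H_0/\Lambda,\qquad\Pr(\|\Delta\|>1/4)\le1/n,
$$

the last by (F1).

The polynomial $1-z+2z^2$ is positive, and is at least $(1+z)^{-1}$ for $|z|\le1/4$. Since $(I+A)^{-1}=Q^{1/2}(I+\Delta)^{-1}Q^{1/2}\preceq I$, we obtain

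$$
(I+A)^{-1}\preceq Q^{1/2}(I-\Delta+2\Delta^2)Q^{1/2}+1\{\|\Delta\|>1/4\}\,I .
$$

Taking expectations gives $I-H'\preceq Q+2H_0/\Lambda+I/n$. Therefore $0\preceq H_0/2\preceq H'+I/n$, which proves the claim. ∎

The next lemma is where independent inclusion matters most. A random sample may fit $\mu$ through a near cancellation among features. We show that if this happens with high probability, a small set of features accounts for the cancellation.

**Lemma A.6.** *Suppose that $t$ independent draws of the Poisson scheme satisfy $\mu^\top\{I+\sum_{b\le t}K(w^b)\}^{-1}\mu\le B$ with probability at least $3/4$. Then there is a vector $\nu$ in the span of at most $Ct^2rL^3$ features such that*

$$
(\mu-\nu)^\top(I+tK_0)^{-1}(\mu-\nu)\le CLB .
$$

*Proof.* If $t^2r>n$, take $\nu$ to be the projection of $\mu$ onto $\operatorname{col}(X)$; then $\|\mu-\nu\|^2\le B$ by (A.1). So assume $t^2r\le n$, and put $Q_t=(I+tK_0)^{-1}$.

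*Step 1: a doubled sample.* Draw independent samples $S_1,\dots,S_{2t}$, and let $\Omega=\{(j,b):j\in S_b\}$. For each $j$ and each $b\le t$, an independent fair coin selects one of the two slots $(j,b)$ and $(j,b+t)$. Let $\Omega_1$ be the set of selected slots in $\Omega$, and let $\Omega_0=\Omega\setminus\Omega_1$. The features in $\Omega_1$ are distributed as $t$ independent samples.

For $v=(j,b)\in\Omega$, define

$$
z_v=Q_t^{1/2}x_j/\sqrt{d_j},\qquad u_v=\big(z_v,\ \sqrt{\lambda_j/d_j}\,e_v\big)\in\mathbb R^n\oplus\mathbb R^\Omega,
$$

where $e_v$ is a coordinate vector. Let $Z$ and $U$ have these columns, and put $G=U^\top U$ and $g=(Q_t^{1/2}\mu,0)$. By the hypothesis, (A.1) and $Q_t\preceq I$, with probability at least $3/4$ there is a vector $\gamma$ supported on $\Omega_1$ such that

$$
\|g-U\gamma\|^2\le B.\tag{A.5}
$$

*Step 2: the Gram matrix has few small eigenvalues.* Distinct slots are occupied independently. Hence (A.4) gives

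$$
\mathrm E\sum_{v\ne v'}G_{vv'}^2\le4t^2\Lambda^2\operatorname{tr}\{(Q_tK_0)^2\}\le4t^2\Lambda^2r .
$$

On the diagonal, $1-G_{vv}=x_j^\top(Q-Q_t)x_j/d_j\in[0,1]$. Since $K_0(Q-Q_t)\preceq tH_0^2$,

$$
\mathrm E\sum_v(1-G_{vv})^2\le2t\Lambda\operatorname{tr}\{K_0(Q-Q_t)\}\le2t^2\Lambda r .
$$

Moreover, $\|z_v\|\le1$ and $\mathrm EZZ^\top=2t\Lambda Q_tK_0\preceq2\Lambda I$. By Markov's inequality and (F1), respectively, each of the bounds

$$
\|G-I\|_F^2\le48t^2\Lambda^2r,\qquad\|Z\|^2\le3\Lambda\tag{A.6}
$$

holds with probability at least $7/8$.

*Step 3: the unselected slots control the coefficients.* Condition on samples satisfying (A.6). Let $\gamma^0$ be the minimum-norm minimizer of $\|g-U\gamma\|$ over $\mathbb R^\Omega$. Let $\mathcal N$ be spanned by $\gamma^0$ and the eigenvectors of $G$ with eigenvalues below $1/2$. This space does not depend on the coins, and has dimension at most $D=\lceil192t^2\Lambda^2r\rceil+1$.

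Apply (F2) to a basis matrix of $\mathcal N$, with $\alpha=1/\{40\log(16D)\}$. Let $\Omega_*$ be the set of slots where $W_{vv}\ne1$. Then $|\Omega_*|\le D/\alpha\le Ct^2rL^3$.

Let $o_v$ be the rows of an orthonormal basis matrix of $W\mathcal N$, so that $\|o_v\|^2\le\alpha$. The matrix $\sum_{v\in\Omega_0}o_vo_v^\top$ has mean $I/2$. It is a sum of independent terms, one for each coin, of norm at most $\alpha$. By (F1), it is at least $I/4$ with probability at least $7/8$. On this event, every $\xi\in\mathcal N$ satisfies

$$
\|\xi_{\Omega\setminus\Omega_*}\|\le\|W\xi\|\le2\|(W\xi)_{\Omega_0}\|\le2\|\xi_{\Omega_0}\|.\tag{A.7}
$$

If $W\mathcal N=\{0\}$, this holds trivially.

*Step 4: conclusion.* The failure probabilities sum to at most $5/8$, so we can fix an outcome satisfying (A.5)–(A.7). By Pythagoras' theorem, $\|U(\gamma-\gamma^0)\|^2\le B$. Let $\eta$ be the component of $\gamma-\gamma^0$ in the eigenspaces of $G$ with eigenvalues at least $1/2$. Then $\|\eta\|^2\le2B$.

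The vector $\gamma-\eta$ belongs to $\mathcal N$ and equals $-\eta$ on $\Omega_0$. By (A.7), $\|\gamma_{\Omega\setminus\Omega_*}\|\le3\|\eta\|$. Put $\nu=\sum_{v=(j,b)\in\Omega_*}\gamma_vx_j/\sqrt{d_j}$. Then

$$
\|Q_t^{1/2}(\mu-\nu)\|\le\|Q_t^{1/2}\mu-Z\gamma\|+\|Z\|\,\|\gamma_{\Omega\setminus\Omega_*}\|\le\sqrt B+3\sqrt{6\Lambda B}.\qquad∎
$$

### A.4. Completion of the proof

Suppose $t^2(\operatorname{tr}H^2+1)\le m$. Take the Poisson scheme of Lemma A.4, and define $K_0$ by (A.4). Lemmas A.4 and A.5 give $r\le C(\operatorname{tr}H^2+1)$. By (A.2), $\psi(64tK_0)\le C_1m$ for a universal integer $C_1\ge2$.

If $C_1m>n$, take $\mathcal V_m=\{\operatorname{col}(X)\}$. This suffices, because $H\mu\in\operatorname{col}(X)$.

Otherwise, apply Lemma A.6 with $64t$ draws and $B=8B_t(H)$. It gives $\nu$ in the span of at most $C_2mL^3$ features with

$$
(\mu-\nu)^\top(I+64tK_0)^{-1}(\mu-\nu)\le CLB_t(H).
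$$

By Lemma A.3, $\mu-\nu$ is within squared distance $CLB_t(H)$ of a member of $\mathcal W_{C_1m}$. We may therefore take

$$
\mathcal V_m=\{\operatorname{col}(X_J)+V:\ |J|\le C_2mL^3,\ V\in\mathcal W_{C_1m}\}.
$$

This list depends only on $X$ and $m$, and has the stated length and dimensions. ∎

## B. Proofs of Theorems 2 and 3

### B.1. Proof of Theorem 2 and Corollary 1

We use the Gaussian model selection theorem (Birgé and Massart (2001); Massart (2007), Theorem 4.2). Suppose finitely many subspaces have weights $\omega_V$ with $\sum_Ve^{-\omega_V}\le1$, and penalties $\operatorname{pen}(V)\ge2\sigma^2(\sqrt{\dim V}+\sqrt{2\omega_V})^2$. Then the penalized least squares estimator has risk at most

$$
C\min_V\{\|P_V^\perp\mu\|^2+\operatorname{pen}(V)+\sigma^2\}.
$$

Algorithm 1 satisfies these conditions with $\omega_V=\log\{(2n+1)|\mathcal F|\}$. The lists $\mathcal S_k$ give (1.1). For (3.1), put $m=\lceil t^2(\operatorname{tr}H^2+1)\rceil$. Use Theorem 1 if $m\le n$, and use $\mathcal V_n=\{\operatorname{col}(X)\}$ otherwise.

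For (3.2), put $R=R(H)+\sigma^2$. Since

$$
\mu^\top(H-H^2)\mu\le\|H\mu\|\,\|(I-H)\mu\|\le\|\mu\|\sqrt{R(H)},\tag{B.1}
$$

the expression in braces in (3.1) is at most $L\|\mu\|\sqrt R/t+2L^4t^2R$. Take $t=1+\lfloor L^{-1}(\|\mu\|^2/R)^{1/6}\rfloor$, and then take the infimum over $H$.

For Corollary 1, take $t=1$ and ridge regression on $S$ with a common penalty $\lambda$. By (A.1), $B_1(H)\le\|\mu-X\beta\|^2+\lambda\|\beta\|^2$. Also $\operatorname{tr}H^2\le d+\lambda^{-2}\sum_{i>d}\kappa_i^2$. Take the infimum over $\lambda>0$. ∎

### B.2. Proof of Theorem 3

The vectors $y^+$ and $y^-$ are independent, each with law $N(\mu,2\sigma^2I)$. Let $\hat H$ be the mean hat matrix of the chosen scheme. Since $\|I-H\|\le1$ on $\mathcal U$, the selection rule gives

$$
R(\hat H)\le4R(H)+6\|\tilde\mu-\mu\|^2+2\sigma^2\qquad\text{for every }H\in\mathcal U.\tag{B.2}
$$

Because $H(w)^2\preceq H(w)$, the conditional risk of $\hat\mu^{\rm ens}$ given $y^+$ is at most

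$$
2R(\hat H)+T^{-1}\big\{\mu^\top(\hat H-\hat H^2)\mu+2\sigma^2\operatorname{tr}\hat H\big\}.
$$

By (B.1) and $\operatorname{tr}\hat H\le(n\operatorname{tr}\hat H^2)^{1/2}$, the term in braces is at most $(\|\mu\|+2\sigma\sqrt n)R(\hat H)^{1/2}$. The conditional risk is thus at most $3R(\hat H)+C(\|\mu\|^2+n\sigma^2)/T^2$.

Now take expectations, and use (B.2), Theorem 2 for $\tilde\mu$, and $R(H)\le B_t(H)+\sigma^2\operatorname{tr}H^2$. This gives (3.1) with the added term, and (3.2) follows as before. ∎

## C. Proof of Theorem 4

By scaling, take $\sigma=1$.

### C.1. Upper bounds

On $\Theta_{\mathcal U}(X,\theta)$ we have $R_*\le2\theta n$ and $\|\mu\|\le\sqrt n$, so (3.2) gives risk at most $CL^4n\theta^{2/3}$.

On $\Theta_{\mathcal A}(X,\theta)$, choose $H=\mathrm EP_S$ with $R(H)\le\theta n$. We may assume that every $S$ has linearly independent columns. Then

$$
\mathrm E\{\|(I-P_S)\mu\|^2+|S|\}=\mu^\top(I-H)\mu+\operatorname{tr}H\le2\sqrt{nR(H)}\le2n\sqrt\theta .
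$$

Some $S$ does at least as well as this average, and (1.1) gives risk at most $CLn\sqrt\theta$.

### C.2. Lower bounds

Both constructions use a family $\mu_s=\mu_0+\sum_{i=1}^ks_ie_i$, where $s\in\{-1,1\}^k$ and the $e_i$ are orthonormal. Under independent uniform signs, the Bayes risk is $k$ times that of estimating one sign in standard normal noise. Every estimator therefore has maximum risk at least $ck$. In each design, we repeat columns as needed to reach $p$.

*The class $\mathcal U$.* Put $k=\lfloor n\theta^{2/3}/4\rfloor\ge1$ and $M=\sqrt{n/2}$. Take orthonormal vectors $e_0,\dots,e_k$ and the $2k$ features

$$
x_{i,\pm}=e_0\pm(k/M)e_i,\qquad1\le i\le k .
$$

Let $\mu_s=Me_0+\sum_is_ie_i=(M/k)\sum_ix_{i,s_i}$. Then $\|\mu_s\|^2\le n$.

The oracle fits a ridge regression on the $k$ features $x_{i,s_i}$, with penalty $\lambda=k\sqrt\theta/2$. Their Gram matrix is $\mathbf 1\mathbf 1^\top+(2k^2/n)I$, and $\mu_s$ lies in their top singular direction. Hence

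$$
R(H)\le\frac{n\lambda^2}{k^2}+1+\frac{4k^5}{n^2\lambda^2}=\frac{\theta n}4+1+\frac{16k^3}{\theta n^2}\le\frac{\theta n}2+1\le\theta n .
$$

All the $\mu_s$ thus belong to $\Theta_{\mathcal U}(X,\theta)$, and $\Psi_{\mathcal U}(\theta)\ge ck/n\ge c\,\theta^{2/3}$.

*The class $\mathcal A$.* Put $k=\lfloor n\sqrt\theta/4\rfloor\ge1$, $q=\lceil4k/(\theta n)\rceil$ and $\eta=q^{-1/4}$. Since $k+kq\le2k+4k^2/(\theta n)\le n$, there are orthonormal vectors $e_i$ and $g_{b,i}$, for $i\le k$ and $b\le q$. Define $2kq\le2n$ features by

$$
x_{b,i,\pm}=\pm\eta e_i+g_{b,i}-\frac1k\sum_{l=1}^kg_{b,l}.
$$

Let $\mu_s=\sum_is_ie_i$, so that $\|\mu_s\|^2=k\le n$. Let $P_b$ project onto the span of $x_{b,1,s_1},\dots,x_{b,k,s_k}$, and put $H=q^{-1}\sum_bP_b\in\mathcal A$. In each block the selected features sum to $\eta\mu_s$, so $H\mu_s=\mu_s$.

The part of the range of $P_b$ orthogonal to $\mu_s$ consists of the vectors $\sum_i\xi_i(\eta s_ie_i+g_{b,i})$ with $\sum_i\xi_i=0$. Using the same orthonormal basis of such $\xi$ in two blocks $b\ne b'$, we find

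$$
\operatorname{tr}(P_bP_{b'})=1+\frac{(k-1)\eta^4}{(1+\eta^2)^2}\le1+\frac kq .
$$

Since $\operatorname{tr}P_b=k$, it follows that $R(H)=\operatorname{tr}H^2\le1+2k/q\le\theta n$. Therefore $\Psi_{\mathcal A}(\theta)\ge ck/n\ge c\sqrt\theta$. ∎
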